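\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Snop}{\mathbb{S}_{+}^{n+1}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\Round}{\mathrm{ROUND}}
\newcommand{\LWE}{\mathrm{LWE}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}

\title{Inexact Facial Reduction for Semidefinite Relaxations of Binary Optimization Problems: An Accuracy Threshold under Learning with Errors}
\author{Claude}
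\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Facial reduction for semidefinite relaxations of binary programs needs an exposing vector that vanishes exactly on the lifted feasible points. Numerical computation supplies one that vanishes only approximately. We determine, under a lattice assumption, how accurate it must be before it can be repaired efficiently. Consider a program with $n$ binary variables and a positive semidefinite matrix that has $k$ eigenvalues at least one and inner product at most $2^{-h}$ with every lifted feasible point. Classical arguments show that an exact exposing vector exists once $kh$ exceeds order $n\log n$, and that it can be computed in polynomial time once $kh$ exceeds order $n^2$. We prove a matching conditional lower bound. For fixed $\delta>0$, $k\le n/\log^2 n$ and $kh\le n^{2-\delta}$, reducing the matrix order by even one is at least as hard as learning with errors (LWE) with subexponential modulus. The face may be arbitrary, and a feasible point may be given. Consequently, if LWE is hard for all subexponential moduli, no polynomial-time facial reduction that keeps all feasible binary points can guarantee a Slater margin of $2^{-n^{2-\delta}}$ for RLT-strengthened relaxations, although the minimal face always has margin $2^{-O(n\log n)}$. If random subset sum is hard for all subquadratic bit lengths, this remains true on instances whose minimal face has margin at least $n^{-4}$.
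\end{abstract}

\section{Introduction}

Semidefinite programming (SDP) is a main source of strong bounds in binary optimization. The relaxations that arise there often have no positive definite feasible point, or only points that are nearly singular, and both situations cause difficulties for solvers.

Facial reduction (FR), due to Borwein and Wolkowicz \cite{BW}, addresses this by restricting the matrix variable to a face of the positive semidefinite cone. Inexpensive variants include partial FR \cite{PP} and Sieve-SDP \cite{ZPT}. The affine FR of Hu and Yang \cite{HY} uses a freedom that is special to relaxations: the face has to contain the lifted feasible points, but it may cut off the rest of the relaxation. Every linear equation valid on the binary feasible set therefore lowers the matrix order, and a complete list of such equations restores Slater's condition \cite{HY,Tun}. Affine FR takes its equations from the linear programming (LP) relaxation. Later methods take them from stronger polyhedral relaxations \cite{HSX} or from feasible solutions \cite{HX}, and complete lists of valid identities have been used to solve moment relaxations in polynomial time \cite{Mas}.

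These methods rest on exact equations. A computed exposing vector is accurate only up to a tolerance, and so are the equality constraints of a model with rounded data. Even the implementation in \cite{HY} decides ranks by an eigenvalue threshold. Treating a small quantity as zero tilts the face, and a tilted face can miss every feasible binary point. Backward stability \cite{CSW} does not exclude this, because it refers to a nearby problem. Integrality offers a way out, since a binary set that is thin enough must lie exactly in a hyperplane. The question is how thin it must be before such a hyperplane can be found.

In this paper, we answer this question up to a factor $n^{o(1)}$ in the number of accurate bits, assuming that learning with errors (LWE) is hard for subexponential moduli. The relevant quantity is the product $kh$ of the numerical rank $k$ of the approximate exposing vector and its accuracy $h$ in bits.

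The results come in three parts. First, Theorem~\ref{thm:upper} records that an exact exposing vector exists when $kh>(n+1)\log(2n+2)$, and can be computed in polynomial time when $kh>2(n+1)^2$. This adapts the rounding technique of Gr\"otschel, Lov\'asz and Schrijver \cite{GLS} (see also \cite{Jia}), and the technique is not new. Second, Theorem~\ref{thm:main}, the main result, shows that the problem is LWE-hard whenever $kh\le n^{2-\delta}$ and $k\le n/\log^2 n$. For instance, when $k$ is about $n/\log^2 n$, polylogarithmically many bits prove that a reduction exists, but $n^{1-\delta}$ bits do not suffice to find one. Third, Section~\ref{sec:cons} derives conditional lower bounds on two preprocessing tasks: producing a well-conditioned Slater point by facial reduction, and reducing the coefficients of a constraint in the sense of Frank and Tardos \cite{FT}.

Computing the whole affine hull of a binary set is NP-hard \cite{HY}. That argument rests on deciding emptiness, and it does not cover the present problem, which asks for one equation whose existence is guaranteed. The closest hardness results known to us connect lattice problems with number balancing \cite{HRRY,VV} and, in recent work of Del Pia \cite{DP}, with binary programs of Chv\'atal rank one. In those problems the algorithm must produce a solution or decide feasibility. Here it only has to produce an equation, with coefficients of any size and with no certificate. For a thin slab, the answer might be a hyperplane inside the slab. Such an answer is not a short lattice vector, and it removes the thinness that a second call would need.

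We overcome this by generating many thin programs that share a hidden solution. When the input is random instead, these programs are almost pairwise independent, and the equations returned for them must span a fixed nonzero subspace. A hidden solution makes this impossible. Pairwise independent queries are a classical device in cryptographic reductions \cite{ACGS}. The spanning argument uses radial isotropic position \cite{Tyl,Bar,For}, in the manner of rank bounds for design matrices and locally correctable codes over the reals \cite{BDWY,DSW}.

\paragraph{Notation.} We write $\Snop$ for the cone of positive semidefinite matrices with rows and columns indexed by $0,\ldots,n$, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. For $x\in\R^n$, let $\xt:=(1,x)\in\R^{n+1}$. Standard basis vectors are denoted by $e_i$, and inequalities between vectors are componentwise. The ring $\Z_p$ is identified with $\{0,\ldots,p-1\}$. Logarithms are to base two. Algorithms work in the Turing model and are deterministic unless called randomized.

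\section{Preliminaries}

\subsection{SDP relaxations for binary optimization problems}

We consider feasible sets
\[
F=P\cap\{0,1\}^n,\qquad P=\{x\in[0,1]^n\mid a_j^T\xt\ge 0 \text{ for all } j\in J\},
\]
with finitely many rational vectors $a_j$. The lifted feasible set is $F_1:=\{\xt\xt^T\mid x\in F\}$. As in \cite{HY}, an \emph{SDP relaxation} is a set $L\cap\Snop$, where $L$ is a polyhedron containing $F_1$. The lower bounds use the relaxation from the satisfiability experiments of \cite{HY}, which is strengthened by the reformulation-linearization technique (RLT):
\begin{equation}\label{eq:rlt}
\{Y\in\Snop\mid Y_{00}=1,\ Y_{ii}=Y_{0i}\ (1\le i\le n),\ Y\ge \mathbf{O},\ Ya_j\ge\zeros\ (j\in J)\}.
\end{equation}
Every $Y$ in \eqref{eq:rlt} satisfies $\zeros\le Ye_0\le\ones$.

\subsection{Exact and approximate exposing vectors}

A matrix $W\in\Snop$ is an \emph{exposing vector for $F_1$} if $\langle W,Y\rangle=0$ for all $Y\in F_1$. If the columns of $V$ form a basis of its null space, the substitution $Y=VRV^T$ lowers the matrix order by the rank of $W$ and keeps all of $F_1$. Each column $u$ of $W$ satisfies $u^T\xt=0$ on $F$. Conversely, such a vector $u$ gives the exposing vector $uu^T$. Thus, finding a nonzero exposing vector is the same as finding a nontrivial linear equation valid on $F$.

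Let $k$ and $h$ be positive integers. We call $W\in\Snop$ \emph{$(k,h)$-exposing} for a set $\mathcal{Y}\subseteq\Snop$ if
\[
\lambda_k(W)\ge 1\qquad\text{and}\qquad \langle W,Y\rangle\le 2^{-h}\quad\text{for all }Y\in\mathcal{Y}.
\]
A matrix that is $(k,h)$-exposing for an SDP relaxation is also $(k,h)$-exposing for $F_1$. For functions $k=k(n)$ and $h=h(n)$, we study the following problem.

\begin{quote}
$\Round(k,h)$. Given $P$ and a rational matrix that is $(k,h)$-exposing for $F_1$, return a nonzero rational exposing vector for $F_1$.
\end{quote}

The output need not be close to the input matrix, and rank one is enough.

\subsection{Learning with errors}

Fix $\theta\in(0,1)$. An instance of $\LWE_\theta$ in dimension $d$ consists of a prime $q$ with $d^\theta\le\log q\le 2d^\theta$, a uniformly random matrix $M\in\Z_q^{5d\times d}$, and a vector $v\in\Z_q^{5d}$. The task is to decide which of two distributions produced $v$.
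\begin{enumerate}
\item \emph{Planted:} $v=Mw+\xi \bmod q$, where $w\in\Z_q^d$ is uniform and the entries of $\xi$ are independent centered normal variables of variance $d$, rounded to integers.
\item \emph{Uniform:} $v$ is uniform and independent of $M$.
\end{enumerate}
An algorithm solves $\LWE_\theta$ if it is correct with probability $1-o(1)$ in both cases. The only property of the noise that we use is that $\|\xi\|_\infty\le d$ with probability $1-o(1)$.

\begin{assumption}\label{ass:lwe}
For every $\theta\in(0,1)$, no randomized polynomial-time algorithm solves $\LWE_\theta$.
\end{assumption}

The known algorithms based on lattice reduction take time $2^{d^{1-\theta+o(1)}}$. By the reductions of Regev \cite{Reg} and of Peikert, Regev and Stephens-Davidowitz \cite{PRS}, a polynomial-time algorithm for $\LWE_\theta$ would give a polynomial-time quantum algorithm that approximates the length of a shortest vector in every $d$-dimensional lattice within a factor $2^{O(d^\theta)}$.

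\section{Rounding by Lattice Reduction}

This section gives the two upper bounds and an example in which no exact exposing vector exists.

\subsection{The rounding procedure}

\begin{thm}\label{thm:upper}
Let $W$ be rational and $(k,h)$-exposing for $F_1$.
\begin{enumerate}
\item There is an exposing vector for $F_1$ of rank at least $k-(n+1)\log(2n+2)/h$.
\item An integer exposing vector for $F_1$ of rank at least $k-2(n+1)^2/h$ can be computed in time polynomial in $h$ and the encoding length of $W$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $G:=I/(n+1)+2^hW$, so that $\xt^TG\xt\le2$ for $x\in F$. Let $V$ be an integer matrix with $n+1-j$ linearly independent columns, where $j\le k$. Since $\det(V^TV)\ge1$, eigenvalue interlacing gives
\begin{equation}\label{eq:det}
\det(V^TGV)\ \ge\ \prod_{i>j}\lambda_i(G)\ \ge\ 2^{h(k-j)}(n+1)^{-(n+1)}.
\end{equation}

1. Let $j$ be the codimension of $\spn\{\xt\mid x\in F\}$. This is the largest rank of an exposing vector, and we may assume $j<k$. Take as the columns of $V$ a basis of this span consisting of vectors $\xt$ with $x\in F$. Hadamard's inequality gives $\det(V^TGV)\le2^{n+1}$. By \eqref{eq:det}, $h(k-j)\le(n+1)\log(2n+2)$.

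2. Apply the LLL algorithm \cite{LLL} to $\Z^{n+1}$ with the inner product defined by $G^{-1}$. It returns a basis $u_1,\ldots,u_{n+1}$ whose Gram--Schmidt vectors $u_i^*$ have squared lengths $\gamma_i$ satisfying $\gamma_{i+1}\ge\gamma_i/2$. Let $j\ge0$ be maximal with $\gamma_1,\ldots,\gamma_j<1/2$.

Let $x\in F$ and $i\le j$, and suppose that $u_1^T\xt=\cdots=u_{i-1}^T\xt=0$. By the Cauchy--Schwarz inequality,
\[
(u_i^T\xt)^2=((u_i^*)^T\xt)^2\le\gamma_i\,\xt^TG\xt<1,
\]
so the integer $u_i^T\xt$ is zero. By induction, $\sum_{i\le j}u_iu_i^T$ is an exposing vector of rank $j$.

Suppose that $j<k$. Let $U=[u_1,\ldots,u_{n+1}]$, and let $V$ consist of the last $n+1-j$ columns of the integer matrix $U^{-T}$. Then $V^TGV$ is the trailing principal block of $(U^TG^{-1}U)^{-1}$. As $\gamma_{j+i}\ge2^{-i}$ for $i\ge 1$, Jacobi's identity yields
\[
\det(V^TGV)=\prod_{i>j}\gamma_i^{-1}\le2^{(n+1)(n+2)/2}.
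\]
Together with \eqref{eq:det}, this gives $h(k-j)\le2(n+1)^2$.
\end{proof}

\subsection{A redundant encoding of integers}

The example below and the reduction in Section~\ref{sec:lower} both represent integers by binary variables. We use three variables for each digit. For $\ell\ge 2$, a \emph{block} is a vector $x=(x_{ji})$, indexed by $0\le j<\ell$ and $1\le i\le3$, and its value is
\[
\val(x):=\sum_{j=0}^{\ell-1}2^j(x_{j1}+x_{j2}+x_{j3})-(2^\ell-1)-2^{\ell-1}.
\]
The absolute values of the coefficients, including the constant, sum to at most $5\cdot2^\ell$. Let $K\subseteq\R^{3\ell}$ be the kernel of the linear part of $\val$.

\begin{lem}\label{lem:enc}
Every integer of absolute value less than $2^{\ell-1}$ is the value of a binary block. The binary blocks of value zero affinely span the hyperplane $\{\val=0\}$. More precisely, there are $O(\ell)$ such blocks with the property that every $v\in K$ is a linear combination of their differences, with coefficients of total absolute value $O(\ell\|v\|_1)$.
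\end{lem}

\begin{proof}
Call $x_{j1}+x_{j2}+x_{j3}$ the $j$-th digit. Blocks whose digits all lie in $\{1,2\}$ take every integer value from $-2^{\ell-1}$ to $2^{\ell-1}-1$. Fix such a block of value zero. Permuting the variables of a digit preserves the value, so $e_{j1}-e_{j2}$ and $e_{j1}-e_{j3}$ are differences of blocks of value zero.

Let $j<\ell-1$. If digit $j$ equals one, raise it by two and lower digit $j+1$ by one. If it equals two, lower it by two and raise digit $j+1$ by one. After permuting variables, this shows that $e_{j1}+e_{j2}-e_{j+1,1}$ is also such a difference. Adding $e_{j1}-e_{j2}$ gives $2e_{j1}-e_{j+1,1}$.

Given $v\in K$, first use $e_{j1}-e_{j2}$ and $e_{j1}-e_{j3}$ to clear all coordinates $(j,2)$ and $(j,3)$. Then use $2e_{j1}-e_{j+1,1}$ to clear the coordinates $(j,1)$ for $j=0,\ldots,\ell-2$ in turn. No step increases the $1$-norm. What remains is a multiple of $e_{\ell-1,1}$ that lies in $K$, and hence is zero.
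\end{proof}

\begin{ex}\label{ex:none}
Take $k$ blocks $x^1,\ldots,x^k$ with $\ell\ge2+\log k$, so that $n=3k\ell$, and impose $0\le\val(x^i)\le1$ for each $i$. By Lemma~\ref{lem:enc}, $F$ is full-dimensional, and so $F_1$ has no nonzero exposing vector. Write $\val(x^i)=c_i^T\xt$ and let $W:=4^{1-\ell}\sum_ic_ic_i^T$. One variable from the top digit of each block indexes a principal submatrix $I_k$ of $W$, so $\lambda_k(W)\ge1$. Also, $\langle W,Y\rangle\le k4^{1-\ell}\le2^{-\ell}$ on $F_1$. Thus $W$ is $(k,h)$-exposing with $h=\ell$ and $kh=n/3$.
\end{ex}

\section{A Matching Lower Bound}\label{sec:lower}

Theorem~\ref{thm:upper} leaves a gap between the accuracy at which a reduction exists and the accuracy at which it is computed. The next theorem shows that this gap cannot be closed under Assumption~\ref{ass:lwe}. Table~\ref{tab} summarizes the three regimes.

\begin{table}[htbp]
\centering
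\begin{tabular}{|c|c|c|}\hline
Accuracy & Exact exposing vector & Complexity of finding one\\ \hline
$kh=n/3$, with $h\ge2+\log k$ & Need not exist & --\\ \hline
$(n+1)\log(2n+2)<kh\le n^{2-\delta}$ & Exists & LWE-hard if $k\le n/\log^2n$\\ \hline
$kh>2(n+1)^2$ & Exists & Polynomial time\\ \hline
\end{tabular}
\caption{Rounding a $(k,h)$-exposing vector for a program with $n$ binary variables}\label{tab}
\end{table}

\begin{thm}\label{thm:main}
Let $\delta\in(0,1)$ and $\theta\in(1-\delta,1)$. Let $k=k(n)$ and $h=h(n)$ be positive integers, computable in time polynomial in $n$, such that for all large $n$
\[
k\le n/\log^2n\qquad\text{and}\qquad(n+1)\log(2n+2)<kh\le n^{2-\delta}.
\]
Then $\LWE_\theta$ can be solved in randomized polynomial time with calls to any procedure for $\Round(k,h)$. In dimension $d$, every call has $n=\lfloor d\log^2d\rfloor$ variables and the following properties:
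\begin{enumerate}
\item $P$ is defined by the bounds $\zeros\le x\le\ones$ and $k$ two-sided inequalities;
\item a point of $F$ is known;
\item the input matrix is $(k,h)$-exposing for the whole relaxation \eqref{eq:rlt}.
\end{enumerate}
In particular, under Assumption~\ref{ass:lwe}, $\Round(k,h)$ has no polynomial-time algorithm, even on these instances.
\end{thm}

Lemmas~\ref{lem:elim}--\ref{lem:test} prepare the proof, which is completed in Subsection~\ref{sec:proof}. Until then, $k$, $D$ and $Z$ are positive integers, and $p$ is a power of a prime $q$.

\subsection{From exposing vectors to linear equations}

The first step converts congruences into equations over $\Q$. An \emph{eliminator} is a function that assigns a vector $r(C,\beta,\sigma)\in\Q^{D+1}$ to each $C\in\Z_p^{k\times D}$, $\beta\in\Z_p^k$ and $\sigma\in\{0,1\}^k$, and that has two properties:
\begin{itemize}
\item[(E1)] For every $C$ and $\beta$, we have $r(C,\beta,\sigma)\ne\zeros$ for at least half of the vectors $\sigma$.
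\item[(E2)] If $z\in\Z^D$, $\|z\|_\infty\le Z+1$ and $Cz\equiv\beta+\sigma\pmod p$, then $r(C,\beta,\sigma)^T(1,z)=0$.
\end{itemize}
Let $\ell$ be the least integer with $2^{\ell-1}>3DZ$. Then $2^\ell\le12DZ$.

\begin{lem}\label{lem:elim}
Suppose that
\begin{equation}\label{eq:par}
n\ge3\ell(D+k)+1\qquad\text{and}\qquad p\ge121\,kD^2Z\,2^h.
\end{equation}
Then an eliminator can be evaluated in polynomial time with one call to a procedure for $\Round(k,h)$. The call has $n$ variables and properties 1--3 of Theorem~\ref{thm:main}.
\end{lem}

\begin{proof}
Divide the $n$ variables into $D+k$ blocks, one variable $s$, and a remainder that appears only in the bounds. Let $z(x)\in\R^D$ and $y(x)\in\R^k$ list the values of the blocks. Define $P$ by the bounds and
\begin{equation}\label{eq:prog}
\zeros\ \le\ Cz(x)-p\,y(x)-\beta s\ \le\ \ones.
\end{equation}
This program does not depend on $\sigma$. Its feasible set contains the set $F^0$ of all binary points with $z(x)=\zeros$, $y(x)=\zeros$ and $s=0$. This gives properties 1 and 2.

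Write the $i$-th middle term of \eqref{eq:prog} as $c_i^T\xt$, and let $W:=p^{-2}\sum_{i=1}^kc_ic_i^T$. One variable from the lowest digit of each block of $y$ indexes a principal submatrix $I_k$ of $W$, so $\lambda_k(W)\ge1$. If $Y$ belongs to \eqref{eq:rlt}, then $Yc_i\ge\zeros$ and $Y(e_0-c_i)\ge\zeros$, and so $\zeros\le Yc_i\le\ones$. Therefore
\[
c_i^TYc_i\le\|c_i\|_1\le p\bigl(5\cdot2^\ell(D+1)+1\bigr)\le121\,pD^2Z.
\]
By \eqref{eq:par}, $\langle W,Y\rangle\le2^{-h}$, which is property 3.

The call returns a nonzero vector $u$ with $u^T\xt=0$ on $F$. By Lemma~\ref{lem:enc}, the affine hull of $F^0$ is defined by the equations $z(x)=\zeros$, $y(x)=\zeros$ and $s=0$. Since $u^T\xt$ vanishes there,
\begin{equation}\label{eq:form}
u^T\xt=\rho_0s+\rho^Tz(x)+\eta^Ty(x)
\end{equation}
for some $(\rho_0,\rho,\eta)\ne\zeros$. These coefficients are entries of $u$. Define
\begin{equation}\label{eq:r}
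r(C,\beta,\sigma):=\bigl(p\rho_0-\eta^T(\beta+\sigma),\ p\rho+C^T\eta\bigr),
\end{equation}
with all arithmetic in $\Q$.

If $\eta=\zeros$, then $r=p(\rho_0,\rho)\ne\zeros$. Otherwise, the first entry of $r$ is a nonconstant affine function of $\sigma$, and it vanishes on at most half of $\{0,1\}^k$. This proves (E1).

Let $z$ be as in (E2), and put $y:=(Cz-\beta-\sigma)/p$. This is an integer vector, and $\|y\|_\infty\le D(Z+1)+1\le3DZ$. By Lemma~\ref{lem:enc}, some binary $x$ has $z(x)=z$, $y(x)=y$ and $s=1$. The middle term of \eqref{eq:prog} equals $\sigma$ at this point, so $x\in F$. Hence $r^T(1,z)=p(\rho_0+\rho^Tz+\eta^Ty)=0$.
\end{proof}

\subsection{Pairwise independent vectors}

We have no control over which equations the procedure returns. The next lemma applies to any distribution of them.

\begin{lem}\label{lem:span}
Let $\mu$ be a finitely supported distribution on $\R^m$ with $\mu(\{\zeros\})\le1/2$. There is a nonzero subspace $S\subseteq\R^m$, depending only on $\mu$, with the following property. Suppose that $r_1,\ldots,r_T$ each have law $\mu$, and that the law of each pair $(r_i,r_j)$ with $i\ne j$ is within total variation distance $\epsilon$ of $\mu\times\mu$. Then
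\[
\Pr\bigl[S\not\subseteq\spn\{r_1,\ldots,r_T\}\bigr]\le4m^2(1/T+\epsilon).
\]
\end{lem}

\begin{proof}
Among the nonzero subspaces that maximize $\mu(S\setminus\{\zeros\})/\dim S$, choose $S$ of least dimension. Let $f:=\dim S$ and $\alpha:=\mu(S\setminus\{\zeros\})$. Comparison with $\R^m$ gives $\alpha/f\ge1/(2m)$. Let $\nu$ be $\mu$ conditioned on $S\setminus\{\zeros\}$. By the choice of $S$,
\begin{equation}\label{eq:stable}
\nu(S')<\dim S'/f\qquad\text{for every nonzero proper subspace }S'\subset S.
\end{equation}

We claim that $S$ can be identified linearly with $\R^f$ so that
\begin{equation}\label{eq:iso}
\E_\nu\bigl[rr^T/\|r\|^2\bigr]=I/f.
\end{equation}
This is radial isotropic position \cite{Tyl,Bar,For}, and we recall the argument. Starting from any coordinates on $S$, minimize $\varphi(Q):=\E_\nu\log(r^TQr)$ over positive definite matrices $Q$ with $\det Q=1$.

Suppose that a minimizing sequence is unbounded. Along a subsequence, $\lambda_1/\lambda_f\to\infty$ and the orthonormal eigenvectors converge to $v_1,\ldots,v_f$. For $r$ in the support of $\nu$, let $j(r)$ be the least $j$ with $v_j^Tr\ne0$. Since the support is finite, there is $c>0$ such that eventually $r^TQr\ge c\lambda_{j(r)}$ for all these $r$. Summing by parts and using $\sum_j\log\lambda_j=0$, we obtain
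\[
\varphi(Q)\ \ge\ \log c+\sum_{j=1}^{f-1}\Bigl(\nu\{r\mid j(r)\le j\}-\frac jf\Bigr)\log\frac{\lambda_j}{\lambda_{j+1}}.
\]
Each coefficient is positive, by \eqref{eq:stable} applied to $\spn\{v_{j+1},\ldots,v_f\}$. Hence $\varphi(Q)\to\infty$, a contradiction. The minimum is therefore attained, and we change coordinates so that it is attained at $I$. Differentiating along $\exp(\tau H)$ gives $\E_\nu[r^THr/\|r\|^2]=0$ for every symmetric $H$ of trace zero. This proves \eqref{eq:iso}.

In these coordinates, put $\Phi(r):=rr^T/\|r\|^2$ for $r\in S\setminus\{\zeros\}$, and $\Phi(r):=\mathbf{O}$ otherwise. Then $\E_\mu\Phi=(\alpha/f)I$, and $0\le\langle\Phi(r),\Phi(r')\rangle\le1$ for all $r,r'$. For $\bar\Phi:=T^{-1}\sum_i\Phi(r_i)$, expanding the square gives
\[
\E\,\|\bar\Phi-(\alpha/f)I\|_F^2\le1/T+\epsilon.
\]
If $S\not\subseteq\spn\{r_1,\ldots,r_T\}$, then $\bar\Phi$ is singular, and the norm on the left is at least $\alpha/f\ge1/(2m)$. Markov's inequality completes the proof.
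\end{proof}

\subsection{Testing for short solutions}

Let $B\in\Z^{2k\times D}$ be arbitrary, with upper and lower halves $B_1$ and $B_2$. We call $t\in\Z_p^{2k}$ \emph{reachable} if $t\equiv Bz\pmod p$ for some $z\in\Z^D$ with $\|z\|_\infty\le Z$. Given an eliminator, the following test separates reachable vectors from random ones. All its random choices are uniform and independent.

\begin{enumerate}
\item \textbf{Shift the target.} Draw $\zeta\in\{0,1\}^D$, and let $t'_1,t'_2\in\Z_p^k$ be the two halves of $t':=t+B\zeta\bmod p$.
\item \textbf{Collect equations.} Repeat $D^6$ times: draw $\Lambda\in\Z_p^{k\times k}$ and $\sigma\in\{0,1\}^k$, and compute $r(C,\beta,\sigma)$ for
\[
C:=B_1+\Lambda B_2\bmod p,\qquad\beta:=t'_1+\Lambda t'_2-\sigma\bmod p.
\]
Record the span of these vectors in $\R^{D+1}$.
\item \textbf{Intersect.} Perform $8(D+1)$ rounds of steps 1 and 2. Accept if the recorded subspaces intersect in $\{\zeros\}$, and reject otherwise.
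\end{enumerate}

\begin{lem}\label{lem:test}
Suppose that $q\ge D^6$.
\begin{enumerate}
\item Every reachable $t$ is accepted with probability at least $1-e^{-D}$. This uses only (E2).
\item A uniformly random $t$ is rejected with probability $1-O(D^{-3})$. This uses only (E1).
\end{enumerate}
\end{lem}

\begin{proof}
1. Let $t\equiv Bz$ with $\|z\|_\infty\le Z$. In each round, $C(z+\zeta)\equiv\beta+\sigma\pmod p$ for all the calls. By (E2), the recorded subspace is orthogonal to $(1,z+\zeta)$.

Suppose that the intersection of the earlier subspaces contains a vector $r\ne\zeros$. The affine function $\zeta\mapsto r^T(1,z+\zeta)$ is not identically zero, so it is nonzero with probability at least $1/2$. In that case the new subspace does not contain $r$, and the dimension of the intersection drops. At most $D+1$ drops are needed. By Hoeffding's inequality, $8(D+1)$ rounds fail to provide them with probability at most $e^{-9(D+1)/4}$.

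2. Fix a round. The vector $t'$ is uniform, so each triple $(\Lambda,\sigma,\beta)$ is uniform on $\Z_p^{k\times k}\times\{0,1\}^k\times\Z_p^k$. The vector $r(C,\beta,\sigma)$ is a function of this triple. Its law $\mu$ is therefore the same for all calls in all rounds, and (E1) gives $\mu(\{\zeros\})\le1/2$.

Consider two calls in the round, and condition on their choices $\Lambda,\sigma$ and $\Lambda',\sigma'$. If $\Lambda-\Lambda'$ is invertible over $\Z_p$, then $t'\mapsto(\beta,\beta')$ is a bijection, so $(\beta,\beta')$ is uniform. The matrix $\Lambda-\Lambda'$ is uniform, and it is invertible exactly when it is invertible modulo $q$. This fails with probability at most $\sum_{i\ge1}q^{-i}\le2/q$. Thus the two triples are within total variation distance $2/q$ of being independent.

Let $S$ be the subspace that Lemma~\ref{lem:span} associates with $\mu$. By a union bound, all recorded subspaces contain $S$, except with probability at most
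\[
8(D+1)\cdot4(D+1)^2\bigl(D^{-6}+2/q\bigr)=O(D^{-3}).
\]
Since $S\ne\{\zeros\}$, the test then rejects.
\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(q,M,v)$ be an instance of $\LWE_\theta$ with $d$ large. Put $n:=\lfloor d\log^2d\rfloor$, $k:=k(n)$ and $h:=h(n)$. Then $k\le d$. Let $g:=\lceil d/k\rceil$ and $p:=q^g$, so that $d\le kg\le2d$.

We first pass to the parity-check form of LWE, as in \cite{MM}. The left kernel of $M$ has dimension at least $4d$. Compute $H\in\Z_q^{2kg\times5d}$ of full row rank with $HM\equiv\mathbf{O}\pmod q$, and let $\bar v:=Hv\bmod q$. Next, read each group of $g$ entries as one number in base $q$. With $\Gamma:=I_{2k}\otimes(1,q,\ldots,q^{g-1})$, define over the integers
\[
t:=\Gamma\bar v\in\Z_p^{2k},\qquad B:=\Gamma\,[\,H\ \ {-qI}\,].
\]
The matrix $B$ has $D:=5d+2kg\le9d$ columns. Put $Z:=6d^2$.

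In the planted case, $\bar v=H\xi-qc$ for an integer vector $c$. If $\|\xi\|_\infty\le d$, then $\|c\|_\infty\le5d^2+1\le Z$. Thus $t=B(\xi,c)$ is reachable with probability $1-o(1)$. In the uniform case, $\bar v$ is uniform for every fixed $M$, and hence $t$ is uniform and independent of $B$. Since $q\ge D^6$, Lemma~\ref{lem:test} shows that the test decides between the two cases with probability $1-o(1)$.

It remains to verify \eqref{eq:par}, so that Lemma~\ref{lem:elim} supplies the eliminator. We have $\ell=O(\log d)$, and so $3\ell(D+k)+1=O(d\log d)\le n$. Moreover, $k\log p\ge d^{1+\theta}$, whereas
\[
k\log\bigl(121\,kD^2Z\,2^h\bigr)\le n^{2-\delta}+O(d\log d)=o(d^{1+\theta}),
\]
because $1+\theta>2-\delta$. Finally, $\log p=O(d^2)$, so the reduction runs in polynomial time.
\end{proof}

\begin{remark}[Larger ranks]
Append $k'\le n$ variables that are constrained to be zero, and add the corresponding matrices $e_ie_i^T$ to $W$. The result is $(k+k',h)$-exposing. An exposing vector of rank greater than $k'$ gives a nontrivial valid equation in the original variables. Hence a loss of $k$ in rank is unavoidable under Assumption~\ref{ass:lwe}, also when the numerical rank is proportional to the number of variables. This should be compared with the loss $2(n+1)^2/h$ in Theorem~\ref{thm:upper}.
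\end{remark}

\begin{remark}[Superpolynomial time]
Block reduction with block size $b$ \cite{Sch,GN,MV} takes time $2^{O(b)}$ times a polynomial. Applied in the proof of Theorem~\ref{thm:upper}, it finds a nonzero integer $u$ with $u^TG^{-1}u\le b^{O(n/b)}(\det G)^{-1/(n+1)}$. For $kh=\Theta(n^{2-\delta})$, this solves $\Round(k,h)$ with $b=O(n^\delta\log n)$. By Theorem~\ref{thm:main}, replacing the factor $2^{O(b)}$ by $2^{n^{\delta'}}$ with $\delta'<\delta$ would improve the exponent $1-\theta$ in the running time for $\LWE_\theta$, for $\theta$ close to $1-\delta$.
\end{remark}

\section{Consequences for Preprocessing}\label{sec:cons}

\subsection{The Slater margin}

Let $F\ne\emptyset$, and let $\mathcal{V}\subseteq\R^{n+1}$ be a subspace that contains $\xt$ for all $x\in F$. If the columns of $V$ form an orthonormal basis of $\mathcal{V}$, the \emph{Slater margin} of the relaxation $L\cap\Snop$ on the corresponding face is
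\[
\sup\{\lambda_{\min}(R)\mid VRV^T\in L\cap\Snop\}.
\]
The basis is taken orthonormal because an arbitrary change of coordinates can turn any positive definite matrix into the identity. A \emph{valid FR algorithm} returns a rational basis of such a subspace. The smallest choice is $\spn\{\xt\mid x\in F\}$, which gives the minimal face containing $F_1$.

\begin{cor}\label{cor:margin}
If $F\neq\emptyset$, every SDP relaxation has Slater margin at least $(n+1)^{-2n-1}$ on the minimal face containing $F_1$. On the other hand, let $\delta\in(0,1)$ and suppose that Assumption~\ref{ass:lwe} holds. Then no valid polynomial-time FR algorithm attains margin $2^{-n^{2-\delta}}$ on the relaxation \eqref{eq:rlt} of all large feasible programs with one two-sided inequality, even when it is given a feasible point.
\end{cor}

\begin{proof}
Let the $m$ columns of $X$ be vectors $\xt$, with $x\in F$, that form a basis of the minimal subspace. The matrix $XX^T/m$ belongs to every relaxation. The nonzero eigenvalues of $XX^T$ are at most $(n+1)^2$, and their product is the positive integer $\det(X^TX)$. This gives the first bound.

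For the second statement, apply Theorem~\ref{thm:main} with $k=1$, $h=\lfloor n^{2-\delta}\rfloor+1$, and $\delta/2$ in place of $\delta$. On its instances, every $Y$ in \eqref{eq:rlt} satisfies $\lambda_{\min}(Y)\le\langle W,Y\rangle<2^{-n^{2-\delta}}$. An algorithm with the stated guarantee must therefore return a proper subspace. Any nonzero rational vector orthogonal to it solves $\Round(1,h)$.
\end{proof}

Adding valid cuts does not help, since cuts cannot increase the margin on a given face. Under a subset sum assumption, the barrier persists even when the minimal face is well conditioned.

\begin{cor}\label{cor:ss}
Let $\delta\in(0,1)$. Suppose that a valid polynomial-time FR algorithm attains margin $2^{-n^{2-\delta}}$ on the relaxation \eqref{eq:rlt} of every large feasible program with one two-sided inequality whose minimal face has margin at least $n^{-4}$. Then there is a randomized polynomial-time algorithm with the following property. For every prime $p$ with $\log p\ge d^{2-\delta/2}$ and every $w\in\{0,1\}^d$, it recovers $w$ from $a$ and $a^Tw\bmod p^2$ with probability $1-o(1)$, where $a\in\Z_{p^2}^d$ is uniform.
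\end{cor}

For comparison, the polynomial-time lattice methods for random subset sum, which go back to \cite{LO,Fri}, need numbers with $d^{2-o(1)}$ bits.

\begin{proof}
Let $\tau:=a^Tw\bmod p^2$. To determine $w_i$, replace $a_i$ by a fresh uniform element. If $w_i=0$, then $\tau\equiv a^Tw$ still holds. If $w_i=1$, then $\tau$ is uniform and independent of the new vector $a$. Write $a=a'+pa''$ and $\tau=t_1+pt_2$ in base $p$, and set
\[
B:=\begin{bmatrix}(a')^T&0\\(a'')^T&1\end{bmatrix},\qquad t:=(t_1,t_2),\qquad k:=1,\quad D:=d+1,\quad Z:=d.
\]
If $w_i=0$, then $t\equiv B(w,c)\pmod p$ with $c:=\lfloor(a')^Tw/p\rfloor$, so $t$ is reachable. If $w_i=1$, then $t$ is uniform.

Let $n:=\lfloor d\log^2d\rfloor$ and $h:=\lfloor n^{2-\delta}\rfloor+1$. Then \eqref{eq:par} holds for large $d$. Run the test, applying the FR algorithm to \eqref{eq:prog} and defining $r$ by \eqref{eq:r}. If the algorithm does not yield a nontrivial equation of the form \eqref{eq:form} within its time bound, use the equation $s=0$. Then (E1) always holds, and (E2) holds for every call whose minimal face has margin at least $n^{-4}$. We show that when $w_i=0$, all calls have this property, except with exponentially small probability. Lemma~\ref{lem:test} and a union bound over $i$ then complete the proof.

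Fix a call, and let $z^*:=(w,c)+\zeta$. The row $C=((a'+\Lambda a'')^T,\Lambda)$ is uniform on $\Z_p^D$. Every $x\in F$ satisfies
\[
C\bigl(z(x)-sz^*\bigr)\in\{-1,0,1\}\pmod p,\qquad\|z(x)-sz^*\|_\infty\le2^{\ell+1}.
\]
There are $2^{O(d\log d)}$ nonzero integer vectors in this box, and each satisfies the congruence with probability $3/p$. So, except with exponentially small probability, $z(x)=sz^*$ on $F$. By \eqref{eq:prog}, $y(x)$ is then also a fixed multiple of $s$ on $F$.

Choose $x^0\in F^0$, and $x^1\in F$ with $s=1$. Let $v$ be a unit vector in the minimal subspace, and let $v_0$ and $v_s$ be its entries for the constant and for $s$. The vector
\[
v':=v-v_0\xt^0-v_s(\xt^1-\xt^0)
\]
vanishes in these two entries, each of its blocks lies in $K$, and $\|v'\|_1=O(n)$. The unit vectors of the unconstrained variables are differences of points of $F^0$. By Lemma~\ref{lem:enc}, there is thus a set $\mathcal{X}\subseteq F$ of $O(n)$ points, independent of $v$, such that
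\[
v=\sum_{x\in\mathcal{X}}\alpha_x\xt,\qquad\sum_{x\in\mathcal{X}}|\alpha_x|=O(n\log n).
\]
Taking the inner product with $v$ shows that $|v^T\xt|=\Omega(1/(n\log n))$ for some $x\in\mathcal{X}$. The average $Y$ of the matrices $\xt\xt^T$ over $\mathcal{X}$ is feasible, and $v^TYv=\Omega(n^{-3}\log^{-2}n)$. This is at least $n^{-4}$ for large $n$.
\end{proof}

\subsection{Coefficient reduction}

Call $w,\bar w\in\Z^m$ \emph{equivalent} if $\sign(w^Tx)=\sign(\bar w^Tx)$ for all $x\in\{0,1\}^m$. By Cramer's rule, every $w$ is equivalent to a vector whose entries have $O(m\log m)$ bits. Frank and Tardos \cite{FT} compute an equivalent vector with $O(m^3)$ bits per entry in polynomial time. The same test gives a lower bound for this task.

\begin{cor}\label{cor:ft}
Let $\delta\in(0,1)$. Under Assumption~\ref{ass:lwe}, no polynomial-time algorithm maps every $w\in\Z^m$, for all large $m$, to an equivalent vector $\bar w$ with $\|\bar w\|_\infty\le2^{m^{2-\delta}}$.
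\end{cor}

\begin{proof}
Take $\theta\in(1-\delta,1)$ and use the parameters of Subsection~\ref{sec:proof} with $k=1$. Then $p>2^{(n+1)^{2-\delta}}$ for large $d$. It suffices to construct an eliminator from such an algorithm.

Define $w\in\Z^{n+1}$ by $w^T\xt=Cz(x)-p\,y(x)-(\beta+\sigma)s$, and compute $\bar w$. The function $\bar w^T\xt$ vanishes at every binary point where $w^T\xt$ does, and in particular on $F^0$. It therefore has the form \eqref{eq:form} with integer coefficients. Define $r$ by \eqref{eq:r}. Property (E2) follows as in Lemma~\ref{lem:elim}.

Equivalent vectors have the same sign pattern, so $0<|\eta|<p$. For at least one $\sigma\in\{0,1\}$, the number $\beta+\sigma$ is coprime to $p$. For this $\sigma$, the entry $p\rho_0-\eta(\beta+\sigma)$ of $r$ is nonzero. This proves (E1).
\end{proof}

\section{Conclusion}

Because a face only has to contain the lifted binary points, a sufficiently accurate exposing vector can be replaced by an exact one. This is possible in principle once $kh$ exceeds order $n\log n$, and in polynomial time once $kh$ exceeds order $n^2$. If LWE is hard for all subexponential moduli, the exponent $2$ cannot be lowered for any rank $k\le n/\log^2n$, even if a single valid equation is all that is required. Under the same assumption, valid facial reduction in polynomial time cannot guarantee a Slater margin of $2^{-n^{2-\delta}}$.

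These results concern the safe removal of nearly degenerate directions. They do not limit preconditioning, or methods such as affine FR that read exact equations from the formulation. They show that once such equations are known only approximately, recovering any of the reduction can be as hard as a lattice problem. We leave open whether finding a single equation remains hard when $k$ is proportional to $n$, and whether the exponent $2$ follows from the classical worst-case hardness of lattice problems.

\end{document}
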